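\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\x}{\bm x}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Robust Joint Modeling without Overlap:\\ Near-Minimax Estimation in Polynomial Time\\ under Response Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint model in which a binary response follows a logistic regression and a continuous response follows a separate linear regression in each class. At every covariate value, both responses may be replaced arbitrarily with probability $\varepsilon$; the covariates are not corrupted. Wherever a class is rare, most of its records can then be outliers. For symmetric unimodal noise, we give a polynomial-time estimator with expected total variation error $O(\varepsilon+\sqrt{p\log(nR)/n})$, which is minimax up to the logarithm. Here $R$ bounds the coefficient norms, the noise density and the root mean square norm of the $p$ covariates. No overlap between the classes and no other design condition is needed. The regression coefficients come from a one-pass filter that uses each record of one class to inflate the uncertainty about the other. Some such sharing is necessary. Assuming subexponential hardness of learning parity with noise, every polynomial-time estimator that fits a class from its own records has worst-case error above $1/7$, for every fixed $\varepsilon>0$. Under the same assumption, contaminated covariates are intractable, and with $K$ classes the filter's contamination term $K\varepsilon$ is optimal in polynomial time up to a factor $\log p$, for a range of $K$ and $\varepsilon$ that we specify.
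\end{abstract}

\section{Introduction}

A lapped silicon wafer is graded twice: by its thickness variation, which is a number, and by a flatness indicator, which is pass or fail. A standard model for such data uses logistic regression for the indicator $z$ and one linear regression per class for the measurement $y$. Wang, Jin and Kang \cite{WJK} pointed out that faulty sensors and wrong labels ruin the likelihood fit of this model. They sought an estimator that is fast to compute and loses little accuracy under contamination. This paper studies when that goal can be reached without distributional assumptions on the covariates.

The joint model has a difficulty that neither response has alone. Suppose that at each covariate value $\x$ the responses are replaced with probability $\varepsilon$, and let $\pi_1(\x)$ be the true probability of class 1. Among the records at $\x$ that carry label 1, the share of outliers can be
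\[
\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\pi_1(\x)} .
\]
This is close to one wherever class 1 is rare. Errors in the responses therefore become \emph{leverage points} within a class. An overlap condition, keeping both class probabilities well above $\varepsilon$, would prevent this. But overlap fails whenever the covariates predict $z$ well. In the eight-predictor simulation of \cite{WJK}, $\pi_1(\x)$ is below the contamination level $0.15$ at about $45\%$ of the covariate values.

\subsection{Review of Existing Robust Methods}

The joint model was developed in \cite{DJ,KKDJ}. Its likelihood factorizes, so on clean data the records of one class say nothing about the regression in the other. In \cite{WJK} the likelihood is replaced by an $\ell_1$-penalized density power divergence \cite{BHHJ}. That objective is nonconvex and needs a pilot variance. The accompanying theory concerns asymptotic normality of the unpenalized estimator in fixed dimension, and gives no error bound under contamination.

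Minimum distance and depth estimators \cite{Yat,Gao} have optimal dependence on $\varepsilon$, but are not known to be computable in polynomial time. Efficient methods that tolerate leverage points assume conditions such as hypercontractivity of the design \cite{KKM,BP}. For contaminated responses and Gaussian design, sharp rates are given in \cite{DGKPX}.

The closest work is that of Chen, Koehler, Moitra and Yau \cite{CKMY21}. They treat linear regression with an arbitrary design when each response is corrupted with probability $\varepsilon<1/2$. For sub-Gaussian noise their root mean square error is of order $\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$, plus sampling terms polynomial in the coefficient norm. Their key observation is that the outliers carry a minority of the covariance in every direction. This is exactly what fails inside a class without overlap. Their loss is stronger than ours, so our results do not subsume theirs.

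For a binary response, halfspaces can be learned under any design with bounded label noise \cite{DGT,CKMY20,DZ,CKST}, to an error that is optimal for statistical query algorithms \cite{NT}. These results control misclassification. Even a very accurate classifier may miss a small region containing the damaging leverage points, so it does not settle the regression problem.

\subsection{Our Contribution}

We assume clean covariates and symmetric unimodal noise, and measure error in total variation.

First, we remove the need for overlap. For $K$ classes with arbitrary class probabilities, a one-pass filter estimates all the regressions with error $7K\varepsilon+O(\sqrt{Kp\log(nR)/n})$ (Theorem \ref{t:filter}). It estimates neither the class probabilities nor the noise scale. The range parameter $R$, defined in Section \ref{s:scores}, enters only through its logarithm.

Second, for the model of \cite{WJK} we estimate the whole joint law in polynomial time at the minimax rate $\varepsilon+\sqrt{p/n}$, up to this logarithm. With Gaussian noise, $\varepsilon$ and the variance may both be unknown (Theorem \ref{t:joint}). For bounded covariates and $\ell_1$-bounded coefficients, error $O(\varepsilon)$ is also reached with $p\gg n$, with a slower sampling term (Theorem \ref{t:sparse}).

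Third, we show that treating the classes jointly is computationally necessary (Theorem \ref{t:hard}). Assuming subexponential hardness of learning parity with noise, no polynomial-time estimator that fits a class from its own records can guarantee error $1/7$, for any fixed $\varepsilon>0$. Under the same assumption, clean covariates are necessary. So is the factor $K$, up to $\log p$, when $K$ and $1/\varepsilon$ are at most $\exp\{(\log p)^{1/4}\}$. In all three cases an exponential-time estimator has contamination error $O(\varepsilon)$.

Several ingredients are borrowed. The algorithms use exponential weights, either Gaussian \cite{Vovk} or sampled from a log-concave law \cite{KV}. Bounded scores in Kalman filters go back to \cite{MM}, and inflating a covariance along the current regressor is known as directional forgetting \cite{Kul}. Our binary score combines Huber's robust confidence limits \cite{Hub} with the margin reweighting of \cite{CKMY20,DZ,CKST}. The hardness proof uses the fact that a parity equals a low-degree polynomial on most of the cube, as in \cite{Dan,AW}. The main new step is Lemma \ref{l:cont}: inflation of size proportional to $\varepsilon$, applied at every record, cancels the leverage of the outliers.

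Section \ref{s:scores} defines the scores and states the guarantees. Section \ref{s:alg} gives the algorithms, Section \ref{s:limits} the computational limits, and Section \ref{s:conc} some open questions. All proofs are in the Supplement.

\section{Robust Scores}\label{s:scores}

We observe $n\ge2$ independent copies of $(\x,y,z)\in\mathbb R^p\times\mathbb R\times\{0,\dots,K-1\}$, and make the following assumptions.

\begin{itemize}
\item[A1.] \textbf{Model.} Under the clean law $P(\cdot\mid\x)$, we have $z=k$ with probability $\pi_k(\x)$, and then $y=\x^\top\bm\beta_k+\xi$, where $\xi$ has density $f_{k,\x}$. The functions $\pi_k$ are arbitrary and unknown.
\item[A2.] \textbf{Noise.} Each $f_{k,\x}$ is symmetric and nonincreasing on $[0,\infty)$. These densities are unknown and need have no moments.
\item[A3.] \textbf{Contamination.} Given $\x$, the observed $(y,z)$ has law $(1-\varepsilon)P(\cdot\mid\x)+\varepsilon H(\cdot\mid\x)$, where $0\le\varepsilon<1/2$ and $H$ is arbitrary.
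\item[A4.] \textbf{Range.} For a known $R\ge1$, we have $\E\|\x\|^2\le R^2$, $\|\bm\beta_k\|\le R$ and $f_{k,\x}\le R$.
\end{itemize}

Let $F(u)=1/(1+e^{-u})$. The \emph{binary model} is the case $K=2$ and $\pi_1(\x)=F(\x^\top\bm\eta)$, with $\|\bm\eta\|\le R$. With Gaussian noise it is the model of \cite{WJK}, where $\bm\beta_1,\bm\beta_0$ are called $\bm\beta,\bm\omega$.

The distance between two conditional laws is $\dist(P,P')=\E_{\x}\TV\{P(\cdot\mid\x),P'(\cdot\mid\x)\}$. The part due to the regressions is
\[
\cR=\E_{\x}\sum_k\pi_k(\x)\,\ell_k(\x,\x^\top\hat{\bm\beta}_k),\qquad
\ell_k(\x,m)=\TV\{f_{k,\x}(\cdot-m),f_{k,\x}(\cdot-\x^\top\bm\beta_k)\}.
\]
For $N(0,\sigma^2)$ noise, $\ell_k(\x,m)$ is of order $\min\{1,|m-\x^\top\bm\beta_k|/\sigma\}$. Thus $\cR$ is a truncated prediction error in units of the noise.

Throughout, $\Lambda=\log(nR)$, and $c,c_0,C$ are positive absolute constants. The running times of our algorithms count arithmetic operations and evaluations of standard functions.

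\paragraph{The continuous response.}
Fix a class $k$, a current prediction $m$ and a width $s>0$. For a candidate value $u$ of $\x^\top\bm\beta_k$, put $t=(u-m)/s$ and define
\begin{equation}\label{e:T}
\begin{gathered}
T(u)=At+\tfrac12B(1-t^2),\\
A=\one\{z=k\}\operatorname{sign}(y-m),\qquad B=\one\{z=k,\ |y-m|\le s\}-2\varepsilon .
\end{gathered}
\end{equation}
The term $-2\varepsilon$ is present whatever the label of the record.

\begin{lemma}\label{l:cont}
Under A1--A3, for all $\x$, $m$ and $s>0$,
\[
\E[T(\x^\top\bm\beta_k)\mid\x]\ge\frac{1-\varepsilon}2\,\pi_k(\x)\ell_k(\x,m)-\frac54\varepsilon,
\qquad
\E[B\mid\x]\le2s\|f_{k,\x}\|_\infty-\varepsilon .
\]
\end{lemma}

The score averages to zero when $t$ is standard normal. By the lemma, its mean at the truth is positive whenever the prediction error is large compared with $\varepsilon$. Gaussian weights updated by this score therefore move toward the truth.

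\paragraph{The binary response.}
Let $\varepsilon>0$ and $\rho=\varepsilon/(1-\varepsilon)$. Given $m$, define $w>0$ and $v$ by
\[
F(m+w)-F(m-w)=\rho,\qquad v=(1-\varepsilon)F(m+w)=(1-\varepsilon)F(m-w)+\varepsilon .
\]
The first equation is quadratic in $e^w$, and $w\ge2\rho$ because $F'\le1/4$. For a width $W\ge w$, put $t=(u-m)/W$, with positive and negative parts $t_+$ and $t_-$. Define
\begin{equation}\label{e:U}
\begin{gathered}
U(u)=\frac{z-v}{1-\varepsilon}\,t+\kappa_+(1-t_+)+\kappa_-(1-t_-),\\
\kappa_+=F(m+W)-F(m+w),\qquad\kappa_-=F(m-w)-F(m-W).
\end{gathered}
\end{equation}

\begin{lemma}\label{l:bin}
The score $U$ is concave and $2$-Lipschitz in $t$, and $|U|\le1+2|t|$. In the binary model under A3,
\[
\E[U(\x^\top\bm\eta)\mid\x]\ge|F(\x^\top\bm\eta)-F(m)|-\rho .
\]
\end{lemma}

We now state the guarantees. The algorithms are given $\varepsilon$, except in Theorem \ref{t:joint}(2).

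\begin{theorem}\label{t:filter}
Under A1--A4, Algorithm \ref{a:filter} makes one pass through the data, uses $O(Kp^2)$ operations per record, and satisfies
\[
\E\cR\le7K\varepsilon+C\sqrt{Kp\Lambda/n}.
\]
\end{theorem}

\begin{theorem}\label{t:joint}
Consider the binary model under A1--A4.
\begin{enumerate}
\item Algorithm \ref{a:gate} runs in time polynomial in $n$, $p$ and $\log(R+\max_i\|\x_i\|)$, and
\[
\E|F(\x^\top\hat{\bm\eta})-F(\x^\top\bm\eta)|\le\frac{\varepsilon}{1-\varepsilon}+C\sqrt{p\Lambda/n}.
\]
If $\tilde P$ is obtained from $P$ by substituting the coefficients from Algorithms \ref{a:filter} and \ref{a:gate}, then $\E\,\dist(\tilde P,P)\le16\varepsilon+C\sqrt{p\Lambda/n}$.
\item Suppose the noise is $N(0,\sigma^2)$, with $\sigma$ and $\varepsilon$ unknown. The procedure of Section \ref{s:adapt} returns, in polynomial time, a law $\hat P$ from the Gaussian joint model with
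\[
\E\,\dist(\hat P,P)\le C\big(\varepsilon+\sqrt{p\Lambda/n}\big).
\]
\item If $n\ge p$ and $R\ge2\sqrt p$, every estimator has worst-case expected distance at least $c(\varepsilon+\sqrt{p/n})$, even with $N(0,1)$ noise.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sparse}
Consider the binary model under A1--A3. In place of the bounds involving $R$, suppose that $\|\x\|_\infty\le1$, $f_{k,\x}\le1$, and $\bm\beta_0,\bm\beta_1,\bm\eta$ have $\ell_1$ norm at most a known $L\ge1$. Then there are polynomial-time coefficient estimates for which
\[
\E\,\dist(\tilde P,P)\le C\Big\{\varepsilon+\Big(\frac{L^4\log(2p)}{n}\Big)^{1/6}\Big\}.
\]
\end{theorem}

\section{Optimization Algorithms}\label{s:alg}

Both algorithms keep a density over the coefficients and multiply it by the exponential of a score after each record. Both first replace $\varepsilon$ by $\max(\varepsilon,1/n)$. They leave the density unchanged when $\x_i=0$, where every estimate has zero loss.

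\subsection{Filter for the Continuous Response}

The score \eqref{e:T} is quadratic, so Gaussian weights stay Gaussian and the update is explicit.

\begin{algorithm}[H]
\caption{Filter for the regression coefficients.}\label{a:filter}
\textbf{Step 0.} Set $\lambda=\min\{1/2,\sqrt{Kp\Lambda/n}\}$. For every class set $\bm\mu_k=0$ and $\Sigma_k=R^2I$.

\textbf{Step 1.} For $i=1,\dots,n$ and for \emph{every} class $k$, put $m=\x_i^\top\bm\mu_k$ and $s^2=\x_i^\top\Sigma_k\x_i$. Compute $A$ and $B$ from \eqref{e:T}, and update
\[
\bm\mu_k\leftarrow\bm\mu_k+\frac{\lambda A}{1+\lambda B}\,\frac{\Sigma_k\x_i}{s},\qquad
\Sigma_k\leftarrow\Sigma_k-\frac{\lambda B}{1+\lambda B}\,\frac{\Sigma_k\x_i\x_i^\top\Sigma_k}{s^2}.
\]
\textbf{Step 2.} Return the means held just before record $\tau$, where $\tau$ is uniform on $\{1,\dots,n\}$.
\end{algorithm}

A record from another class has $A=0$ and $B=-2\varepsilon$. It leaves $\bm\mu_k$ unchanged and widens $\Sigma_k$ along $\x_i$. Outliers labeled $k$ can accumulate in a region only if about $1/\varepsilon$ times as many records fall there, and those records supply the compensation.

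\subsection{Log-Concave Weights for the Binary Response}

The score \eqref{e:U} is concave, so the weights stay log-concave and can be sampled.

\begin{algorithm}[H]
\caption{Estimation of the logistic coefficients.}\label{a:gate}
\textbf{Step 0.} Set $\lambda=\min\{c_0,\sqrt{p\Lambda/n}\}$, with $c_0\le1/4$ small. Let $g_1$ be uniform on $\{\|\bm b\|\le2R\}$.

\textbf{Step 1.} For $i=1,\dots,n$:
\begin{enumerate}
\item Let $\bm\eta_i$ be the average of $n^3$ draws from $g_i$, and put $m=\x_i^\top\bm\eta_i$.
\item Let $\hat a$ be one sixth of the average of $|\x_i^\top\bm b-m|$ over $n^3$ new draws $\bm b$ from $g_i$.
\item Form $U_i$ from \eqref{e:U} with $W=\max(w,\hat a)$. Set $g_{i+1}(\bm b)\propto g_i(\bm b)\exp\{\lambda U_i(\x_i^\top\bm b)\}$.
\end{enumerate}
\textbf{Step 2.} Return $\hat{\bm\eta}=\bm\eta_\tau$, where $\tau$ is uniform on $\{1,\dots,n\}$.
\end{algorithm}

\subsection{Estimating the Variance and Selecting the Contamination Level}\label{s:adapt}

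Split the sample into three nearly equal parts. On the first, run both algorithms at each level $2^{-j}$, $2\le j\le\log_2n$. On the second, set
\[
\hat\sigma=\operatorname{median}_i|y_i-\x_i^\top\hat{\bm\beta}_{z_i}|/\Phi^{-1}(3/4)
\]
for each fit, using $\hat\sigma=1$ if the median is zero. This gives candidate laws $P^j$ with conditional densities $f^j$. On the third part, of size $n'$, choose the $j$ that minimizes
\begin{equation}\label{e:MD}
\max_{l,l'}\Big|\frac1{n'}\sum_i\Big[P^j(E_{ll'}\mid\x_i)-\one\{(\x_i,y_i,z_i)\in E_{ll'}\}\Big]\Big|,\qquad E_{ll'}=\{f^l>f^{l'}\}.
\end{equation}
This is the minimum distance rule of \cite{Yat}. Given $(\x,z)$, each $E_{ll'}$ is a union of at most two intervals, so the criterion is explicit.

\section{Computational Limits}\label{s:limits}

For $S\subseteq\{1,\dots,d\}$, write $\chi_S(\bm w)=\prod_{i\in S}w_i$. A sample for \emph{learning parity with noise} (LPN) is a pair $(\bm w,b)$. The vector $\bm w$ is uniform on $\{\pm1\}^d$, and $b$ is $\chi_S(\bm w)$ with its sign flipped independently with probability $1/10$.

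\medskip
\noindent\textbf{Assumption LPN.} \emph{Let $S$ be uniformly random. Circuits of size $2^{d^{2/3}}$ have advantage tending to zero in distinguishing such samples from samples in which $b$ is an independent fair sign.}
\medskip

This is a standard subexponential hardness assumption. The best known algorithms take time $2^{\Theta(d/\log d)}$ \cite{BKW}. In the next theorem, estimators receive real numbers to polynomially many bits.

\begin{theorem}\label{t:hard}
Suppose Assumption LPN holds. Let $n$ be at most polynomial in $p$, let $K\ge2$ and $1/\varepsilon$ be at most $\exp\{(\log p)^{1/4}\}$, and let $R=p^2$. Let the noise be standard Laplace. Then no polynomial-time estimator meets any of the following guarantees on all instances, for all large $p$.
\begin{enumerate}
\item[(a)] \emph{Separate fitting.} $\E\cR\le1/7$ in the binary model under A1--A4, with $\hat{\bm\beta}_1$ computed only from the records labeled $1$.
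\item[(b)] \emph{Contaminated covariates.} $\E\cR\le1/7$ in the binary model when, in place of A3, each whole record $(\x,y,z)$ is replaced with probability $\varepsilon$. Here $\cR$ uses the clean covariate law.
\item[(c)] \emph{Many classes.} $\E\cR\le\frac1{12}\min\{1,K\varepsilon/\log p\}$ under A1--A4, with $\pi_k(\x)\propto\exp(\x^\top\bm\eta_k)$ and $\|\bm\eta_k\|\le R$.
\end{enumerate}
\end{theorem}

In setting (a) with $n=p^2$, Algorithm \ref{a:filter} has $\E\cR\le14\varepsilon+o(1)$. Its only use of the other class is the inflation step. The next result shows that all three obstructions are computational.

\begin{proposition}\label{p:stat}
In each setting of Theorem \ref{t:hard}, an estimator with unrestricted running time attains $\E\cR\le C(\varepsilon+\sqrt{Kp\Lambda/n})$. In setting (a), it fits each class from its own records.
\end{proposition}

\section{Conclusion}\label{s:conc}

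With clean covariates and symmetric unimodal noise, the joint model can be fitted in polynomial time at a near-minimax rate, however little the classes overlap. Under Assumption LPN, this requires each regression to use the records of the other class. That is a reason for joint modeling which the clean likelihood does not reveal.

Some questions remain. Algorithm \ref{a:filter} is cheap, but the sampling in Algorithm \ref{a:gate} has a high polynomial cost, and we have not tested either numerically. We do not claim that the exponent $1/6$ in Theorem \ref{t:sparse} is optimal. For $K>2$, our efficient method estimates the regressions but not the class probabilities.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

All losses are at most one. By enlarging $C$, we may therefore assume that $n$ is large and that $\lambda$ equals the square root in its definition. Assumption A3 remains true when $\varepsilon$ is increased, and the cost of increasing it to $1/n$ is absorbed in $C$. So we take $\varepsilon\ge1/n$ in the analysis of both algorithms.

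\section{Derivation of the Score Inequalities}

\begin{proof}[Proof of Lemma \ref{l:cont}]
Let $\Delta=\x^\top\bm\beta_k-m=st$ and $V(a)=\Pr(|\xi|\le a)$. By A2, $V$ is concave on $[0,\infty)$ with $V(0)=0$, and
\[
\ell_k(\x,m)=V(|\Delta|/2)\le V(|\Delta|).
\]
Write $T(\x^\top\bm\beta_k)=T_0+\varepsilon(t^2-1)$, where
\[
T_0=\one\{z=k\}\Big[t\operatorname{sign}(y-m)+\tfrac12(1-t^2)\one\{|y-m|\le s\}\Big].
\]
By symmetry, the mean of $T_0$ under the clean law is $\pi_k(\x)G$, with
\[
G=|t|V(|\Delta|)+\tfrac12(1-t^2)\Pr(|\xi+\Delta|\le s).
\]
We claim that $G\ge V(|\Delta|)/2$. There are three cases.
\begin{itemize}
\item If $|t|\le1/2$, then $|\xi|\le|\Delta|$ implies $|\xi+\Delta|\le s$. Hence $G\ge V(|\Delta|)\{|t|+(1-t^2)/2\}\ge V(|\Delta|)/2$.
\item If $1/2\le|t|\le1$, the first term of $G$ is large enough and the second is nonnegative.
\item If $|t|\ge1$, concavity gives $V(|\Delta|+s)\le(1+1/|t|)V(|\Delta|)$ and $V(|\Delta|-s)\ge(1-1/|t|)V(|\Delta|)$. Therefore
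\[
\Pr(|\xi+\Delta|\le s)=\tfrac12\{V(|\Delta|+s)-V(|\Delta|-s)\}\le V(|\Delta|)/|t|,
\]
and $G\ge V(|\Delta|)(|t|+1/|t|)/2\ge V(|\Delta|)$.
\end{itemize}
For an arbitrary pair $(y,z)$ we have $T_0\ge-|t|-(t^2-1)_+/2\ge-t^2-1/4$. By A3,
\[
\E[T(\x^\top\bm\beta_k)\mid\x]\ge\frac{1-\varepsilon}2\pi_k(\x)V(|\Delta|)-\varepsilon\Big(t^2+\frac14\Big)+\varepsilon(t^2-1).
\]
The terms in $t^2$ cancel, which gives the first inequality. For the second, the event $\{z=k,|y-m|\le s\}$ has probability at most $2s\|f_{k,\x}\|_\infty+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bin}]
The first sentence follows from $v\in[\varepsilon,1-\varepsilon]$, $\kappa_\pm\ge0$ and $\kappa_++\kappa_-\le1$. Let $u=\x^\top\bm\eta$ and $q=\E[z\mid\x]$. By A3,
\[
(1-\varepsilon)F(u)\le q\le(1-\varepsilon)F(u)+\varepsilon .
\]
Suppose $t\ge0$, and put $\delta=F(u)-F(m+w)$. Then $(q-v)/(1-\varepsilon)\ge\delta$. The difference $\delta-\kappa_+=F(u)-F(m+W)$ has the sign of $t-1$. Hence
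\[
\E[U(u)\mid\x]\ge t\delta+\kappa_+(1-t)=\delta+(t-1)(\delta-\kappa_+)\ge\delta\ge F(u)-F(m)-\rho .
\]
If $t<0$, use $(v-q)/(1-\varepsilon)\ge F(m-w)-F(u)$ and repeat the argument with $|t|$ and $\kappa_-$.
\end{proof}

\section{Proof of Theorem \ref{t:filter}}

Fix a class $k$. Let $g_i$ be the $N(\bm\mu_i,\Sigma_i)$ density held for this class before record $i$. Let $T_i,A_i,B_i,s_i$ be the quantities formed at that record, with $T_i=0$ if $\x_i=0$.

\emph{The update.} Completing the square shows that $g_{i+1}(\bm b)=g_i(\bm b)\exp\{\lambda T_i(\x_i^\top\bm b)\}/Z_i$ for a constant $Z_i$, and that
\begin{equation}\label{e:prec}
\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+\lambda B_i\,\x_i\x_i^\top/s_i^2 .
\end{equation}
Since $|\lambda B_i|\le1/2$, we have $\frac12\Sigma_i^{-1}\preceq\Sigma_{i+1}^{-1}\preceq\frac32\Sigma_i^{-1}$. Also $\|\Sigma_i^{-1/2}(\bm\mu_{i+1}-\bm\mu_i)\|\le1$. So for fixed $n$ the means, covariances, precisions and scores at $\bm\beta_k$ are bounded, and all expectations below exist.

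Under $g_i$, the variable $t$ is standard normal. Using $a-\log(1+a)\le a^2$ for $|a|\le1/2$,
\begin{align}
\log Z_i&=\frac{\lambda B_i-\log(1+\lambda B_i)}2+\frac{\lambda^2A_i^2}{2(1+\lambda B_i)}\notag\\
&\le\lambda^2\big(B_i^2/2+A_i^2\big)\le\lambda^2\big(\tfrac32\one\{z_i=k\}+2\varepsilon^2\big).\label{e:Z}
\end{align}

\emph{The total gain at the truth.} Telescoping gives
\[
\sum_{i=1}^n\{\lambda T_i(\x_i^\top\bm\beta_k)-\log Z_i\}=\log\frac{g_{n+1}(\bm\beta_k)}{g_1(\bm\beta_k)}\le\frac12+\frac12\log\det(R^2\Sigma_{n+1}^{-1}).
\]
By Lemma \ref{l:cont}, given $\x_i$ and the past, the mean of $B_i/s_i^2$ is at most $(2Rs_i-\varepsilon)/s_i^2\le R^2/\varepsilon$. Then \eqref{e:prec} and A4 yield
\[
\E\operatorname{tr}(R^2\Sigma_{n+1}^{-1})\le p+\lambda nR^6/\varepsilon\le p(1+n^2R^6).
\]
By the arithmetic--geometric mean inequality and Jensen's inequality,
\begin{equation}\label{e:pot}
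\E\sum_{i=1}^n\{\lambda T_i(\x_i^\top\bm\beta_k)-\log Z_i\}\le\frac12+\frac p2\log(1+n^2R^6)\le4p\Lambda .
\end{equation}

\emph{Conclusion.} The mean $\bm\mu_i$ is independent of $\x_i$. So the average over $i$ of $\E\,\pi_k(\x_i)\ell_k(\x_i,\x_i^\top\bm\mu_i)$ is the contribution of class $k$ to $\E\cR$. Insert Lemma \ref{l:cont} and \eqref{e:Z} into \eqref{e:pot}, sum over $k$, and divide by $\lambda n$:
\[
\frac{1-\varepsilon}2\E\cR\le\frac54K\varepsilon+\frac32\lambda+2\lambda K\varepsilon^2+\frac{4Kp\Lambda}{\lambda n}\le\frac74K\varepsilon+\frac{11}2\lambda .
\]
Since $\varepsilon<1/2$, we obtain $\E\cR\le7K\varepsilon+22\lambda$. \qed

\section{Proof of Theorem \ref{t:joint}}

\subsection{The Logistic Coefficients}

We use two standard facts about log-concave laws.
\begin{itemize}
\item[(F1)] If $Y$ is a nonconstant affine function of a log-concave vector, then $\E\exp(c|Y|/\E|Y|)\le2$ \cite{Bor}. In particular, its standard deviation is at most $C\,\E|Y-\E Y|$.
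\item[(F2)] Let $\phi$ be concave on a Euclidean ball in $\mathbb R^p$, with oscillation at most $\Omega$. A draw within total variation $\delta$ of the density proportional to $e^\phi$ can be produced with a number of operations and evaluations polynomial in $p$, $\log(2+\Omega)$ and $1/\delta$ \cite{LV}.
\end{itemize}
By Lemma \ref{l:bin} and $W\ge2\rho\ge2/n$, the function $\bm b\mapsto U_i(\x_i^\top\bm b)$ is concave and $n\|\x_i\|$-Lipschitz. Thus (F2), with $\delta=n^{-5}$, gives the stated running time. Treating all $2n^4$ draws as exact changes the risk by at most $2/n$.

\emph{Monte Carlo error.} Write $u=\x_i^\top\bm b$, let $\E_i$ denote expectation over $\bm b\sim g_i$, and put $a=\frac12\E_i|u-\E_iu|$. We need
\begin{equation}\label{e:MC}
|m-\E_iu|\le\lambda a,\qquad a/4\le\hat a\le a/2 .
\end{equation}
The squared Mahalanobis distance from $\bm\eta_i$ to the mean of $g_i$ has expectation $p/n^3$. Since $\lambda^2\ge p/(2n)$, that distance is at most $c\lambda$ except with probability $C/n^2$. By (F1), this gives the first inequality for every value of $\x_i$. The mean of $\hat a$ then lies in $[7a/24,\,9a/24]$. Chebyshev's inequality gives the second inequality except with probability $C/n^3$.

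Consider the ideal algorithm that replaces $\bm\eta_i$ by the exact mean when the Mahalanobis bound fails, and $\hat a$ by $a/3$ when its bound fails. It agrees with the actual algorithm except with probability $C/n$. Its $\bm\eta_i$ is still independent of record $i$, and it always satisfies \eqref{e:MC}. It suffices to analyze this version.

\emph{The normalizing constants.} Since $W\ge a/4$, we have $|\E_it|\le4\lambda$ and $\E_i|t|\le9$. If $W=w$, then $\kappa_\pm=0$. Otherwise $W=\hat a\le a/2$, and $\E_it_\pm\ge(1-\lambda)a/W\ge1$. In both cases $\E_iU_i\le4\lambda$. Now use $e^r\le1+r+r^2e^{|r|}$, the bound $|U_i|\le1+2|t|$, and (F1). For $c_0$ small enough,
\[
\log Z_i:=\log\E_ie^{\lambda U_i}\le C\lambda^2 .
\]

\emph{The total gain at the truth.} Put $\Psi=\log(g_{n+1}/g_1)$. It is Lipschitz with constant $n\sum_i\|\x_i\|$. Integrating $g_{n+1}$ over the ball of radius $r=1/(n^2R)$ about $\bm\eta$ gives
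\[
1\ge\Big(\frac r{2R}\Big)^p\exp\Big\{\Psi(\bm\eta)-rn\sum_i\|\x_i\|\Big\}.
\]
Hence $\E\Psi(\bm\eta)\le p\log(2n^2R^2)+1\le Cp\Lambda$. Also $\Psi(\bm\eta)=\sum_i\{\lambda U_i(\x_i^\top\bm\eta)-\log Z_i\}$. Lemma \ref{l:bin} therefore yields
\[
\frac1n\sum_i\E|F(\x_i^\top\bm\eta_i)-F(\x_i^\top\bm\eta)|\le\rho+C\lambda+\frac{Cp\Lambda}{\lambda n},
\]
which is the first bound of part 1. Changing first the regressions and then the class probabilities shows that
\begin{equation}\label{e:tri}
\dist(\tilde P,P)\le\cR+\E_{\x}|F(\x^\top\hat{\bm\eta})-F(\x^\top\bm\eta)| .
\end{equation}
Theorem \ref{t:filter} and $\rho\le2\varepsilon$ complete part 1.

\subsection{Adaptation}

We record the usual minimum distance argument in the form that we need.

\begin{lemma}\label{l:MD}
Let $P^1,\dots,P^N$ be fixed conditional laws. Suppose A3 holds with a rate $\varepsilon(\x)\in[0,1]$ whose mean is at most $\varepsilon$. Then the minimizer $\hat\jmath$ of \eqref{e:MD} satisfies
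\[
\E\,\dist(P^{\hat\jmath},P)\le3\min_j\dist(P^j,P)+2\varepsilon+C\sqrt{\log(2N)/n'}.
\]
\end{lemma}

\begin{proof}
Regard each conditional law as a joint law with the observed covariate marginal, and let $e_j=\max_{l,l'}|P^j(E_{ll'})-P(E_{ll'})|$. Let $\Xi$ be the largest deviation from its mean of the $N^3$ averages in \eqref{e:MD}. Hoeffding's inequality gives $\E\Xi\le C\sqrt{\log(2N)/n'}$. The criterion differs from $e_j$ by at most $\varepsilon+\Xi$, so $e_{\hat\jmath}\le e_j+2\varepsilon+2\Xi$. Finally,
\[
\dist(P^{\hat\jmath},P^j)=P^{\hat\jmath}(E_{\hat\jmath j})-P^j(E_{\hat\jmath j})\le e_{\hat\jmath}+e_j,
\]
and $e_j\le\dist(P^j,P)$. Apply the triangle inequality.
\end{proof}

For part 2 we may assume $\varepsilon\le1/4$. Some level of the grid lies in $[\varepsilon,2\varepsilon+2/n]$. Condition on the fit at that level. The law of a new residual is within total variation $\varepsilon+\cR$ of $N(0,\sigma^2)$.

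Let $\delta$ be the Kolmogorov distance between the empirical law of the absolute residuals and the law of $|N(0,\sigma^2)|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\delta\le\varepsilon+\E\cR+C/\sqrt n$. The sample median $M$ satisfies $|2\Phi(M/\sigma)-3/2|\le\delta$. If $\delta\le1/4$, it follows that $|\hat\sigma/\sigma-1|\le C\delta$, and so $\TV\{N(0,\hat\sigma^2),N(0,\sigma^2)\}\le C\delta$. If $\delta>1/4$, the last bound is trivial.

By part 1, this candidate has expected distance at most $C(\varepsilon+\sqrt{p\Lambda/n})$ from $P$. Lemma \ref{l:MD} proves part 2.

\subsection{The Lower Bound}

Take $\bm\beta_0=\bm\beta_1=0$. First let $\x=\bm e_1$ and $\pi_1=(1\pm\varepsilon)/2$. Both models can be contaminated to make $z$ a fair coin independent of $y$. They are at distance $\varepsilon$, so the worst-case risk is at least $\varepsilon/2$.

Next let $\x$ be uniform on the coordinate vectors, with no contamination, and let $\bm\eta\in\{\pm c\sqrt{p/n}\}^p$. Changing one sign changes the sample law by Kullback--Leibler divergence $O(c^2)$. It changes one class probability, of weight $1/p$, by order $\sqrt{p/n}$. Assouad's lemma \cite{Tsy} gives risk of order at least $\sqrt{p/n}$. \qed

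\section{Proof of Theorem \ref{t:sparse}}

We use the following regret bound \cite[Section 2]{SS}. Let $\mathcal K$ be a compact convex subset of the $\ell_1$ ball of radius $2$ in $\mathbb R^N$. Suppose affine gains on $\mathcal K$ have gradients bounded by $G$ in $\ell_\infty$. Follow-the-regularized-leader, with a squared $\ell_q$ regularizer and $q=1+1/\log(eN)$, has regret at most $CG\sqrt{n\log(2N)}$. Each step is a convex program over $\mathcal K$.

Put $h=\{L^4\log(2p)/n\}^{1/6}$. We may assume $h\le1/4$ and, after increasing $\varepsilon$, that $\varepsilon\ge h$. Gradients bounded by $2L^2/h^2$ then give average regret at most $Ch$ whenever $N\le p+p^2$.

For each class, run the method on
\[
\Big\{(\bm\mu,\Gamma):\ \Gamma\succeq\bm\mu\bm\mu^\top,\ \|\bm\mu\|_1\le L,\ \textstyle\sum_{a,b}|\Gamma_{ab}|\le L^2\Big\},
\]
in the coordinates $(\bm\mu/L,\Gamma/L^2)$. This set is convex and semidefinite representable. At state $(\bm\mu,\Gamma)$, put $m=\x^\top\bm\mu$ and $s^2=\x^\top\Gamma\x-m^2+h^2$. With $A,B$ from \eqref{e:T}, use the affine gain
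\[
(\bm\mu',\Gamma')\longmapsto A\,\frac{\x^\top\bm\mu'-m}{s}+\frac B2\Big(1-\frac{\x^\top\Gamma'\x-2m\,\x^\top\bm\mu'+m^2}{s^2}\Big).
\]
Since $|m|\le L$ and $s\ge h$, its gradient in the scaled coordinates is at most $2L^2/h^2$. At the feasible point $(\bm\beta_k,\bm\beta_k\bm\beta_k^\top)$ the gain is $T(\x^\top\bm\beta_k)$. At the current state it is $Bh^2/(2s^2)$, whose conditional mean is at most $h^2/s\le h$ by Lemma \ref{l:cont}. The regret bound and Lemma \ref{l:cont} now give $\E\cR\le C(\varepsilon+h)$ for a uniformly chosen iterate.

For $\bm\eta$, run the method on $\{\|\bm b\|_1\le L\}$ in the coordinates $\bm b/L$. Use the gain $U(\x^\top\bm b)$, with $m$ the current linear predictor and $W=w$. This gain is affine, vanishes at the current state, and has scaled gradient at most $L/w\le L/h$. By Lemma \ref{l:bin}, a uniformly chosen iterate has expected error at most $\rho+Ch$. Inequality \eqref{e:tri} finishes the proof. \qed

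\section{Proof of Theorem \ref{t:hard}}

\subsection{Common Construction}

Let $d$ be large, $D=\lceil d^{3/5}\rceil$ and $p=d^{2D+2}$. Every polynomial in $p$ is $\exp\{O(d^{3/5}\log d)\}$, and hence eventually smaller than $2^{d^{2/3}}$. Let $\varphi(\bm w)$ list the multilinear monomials of degree at most $2D+2$. Their number is at most $\{ed/(2D+2)\}^{2D+2}\le\sqrt p$. Covariate vectors are padded with zeros to length $p$.

Fix $S$ and put $t(\bm w)=\sum_{i\in S}w_i$. Call $\bm w$ \emph{typical} if $|t(\bm w)|\le D$. By Hoeffding's inequality, the fraction $\zeta$ of atypical points satisfies
\[
\zeta\le2\exp(-d^{1/5}/2).
\]
Since $K$ and $1/\varepsilon$ are $\exp\{o(d^{1/5})\}$, both $K\zeta$ and $\zeta/\varepsilon$ are at most $\exp(-d^{1/5}/4)$.

Let $I$ be the set of integers in $[-D,D]$ congruent to $|S|$ modulo $2$, so $|I|\le D+1$. Let $\psi_1$ be the Lagrange polynomial with $\psi_1(a)=(-1)^{(|S|-a)/2}$ on $I$, and let $\psi_0(t)=\prod_{a\in I}(t-a)^2$. Then:
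\begin{itemize}
\item at typical points, $\psi_1(t(\bm w))=\chi_S(\bm w)$ and $\psi_0(t(\bm w))=0$;
\item at atypical points, $\psi_0(t(\bm w))\ge1$.
\end{itemize}
Both functions are linear in $\varphi(\bm w)$ and bounded by $(2d)^{2D+2}$ on the cube. By Parseval's identity, their coefficient vectors obey the same bound. Consequently, all instances below satisfy the range conditions with $R=p^2$.

Let $f(y)=e^{-|y|}/2$ and $M=\log3$. We convert noisy bits to Laplace responses, in the spirit of the rejection kernels of \cite{BBH}. Given an LPN sample $(\bm w,b)$, draw $y$ from
\[
\{9f(y-Mb)-f(y+Mb)\}/8 .
\]
This is a density, because $f(y+Mb)\le9f(y-Mb)$. Averaging over the sign flip shows that, given $\bm w$, the response has density exactly $f(y-M\chi_S(\bm w))$. We call it the \emph{simulated response}.

If a prediction of $M\chi_S(\bm w)$ does not have the correct sign, its total variation loss is at least $1-e^{-M/2}>0.42$. In each part we simulate the estimator's input, without knowing $S$, to within total variation $o(1)$ of a valid instance. We show that the guarantee would predict $\chi_S(\bm w)$ at a new uniform point with error probability at most $0.4+o(1)$.

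Compare that prediction with the label of a new sample. They agree with probability at least $0.58-o(1)$ for LPN samples, and with probability $1/2$ for independent labels. This contradicts Assumption LPN.

\subsection{Part (a)}

Give $\x=\varphi(\bm w)$ mass $0.9\cdot2^{-d}$ if $\bm w$ is typical, and mass $0.9\cdot2^{-d}/\varepsilon$ otherwise. Put the remaining mass, which is $0.1-o(1)$, on the unused coordinate vector $\bm e_p$. Choose $\bm\beta_0=0$ and
\[
\varphi(\bm w)^\top\bm\beta_1=M\psi_1(t(\bm w)),\qquad
\varphi(\bm w)^\top\bm\eta=d-2d\,\psi_0(t(\bm w)),\qquad\eta_p=-d .
\]
At atypical points, let $H$ output $z=1$ and a response with density $f(y-M\chi_S(\bm w))$. Elsewhere let $H=P$. This instance satisfies A1--A4.

Rounding $\pi_1$ to $0$ or $1$ changes the sample law by at most $ne^{-d}=o(1)$. After rounding, each $\bm w$ occurs with label $1$ with probability exactly $0.9\cdot2^{-d}$. So the records labeled $1$ are a $\mathrm{Binomial}(n,0.9)$ number of uniform points with simulated responses, and we can generate them from LPN samples.

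Predict by the sign of $\varphi(\bm w)^\top\hat{\bm\beta}_1$. If $\E\cR\le1/7$, the probability that a new uniform point is typical and wrongly predicted is at most
\[
\frac{1/7}{0.9\,F(d)\cdot0.42}+o(1)<0.4 .
\]
Atypical points add only $\zeta=o(1)$.

\subsection{Part (b)}

Let the clean covariate be $\varphi(\bm w)$, with $\bm w$ uniform on the typical points. Take $\bm\eta=0$, and let both regressions equal $M\psi_1(t(\bm w))$. Generate records with $\bm w$ uniform on the whole cube, a simulated response and a fair coin $z$. Their law is $(1-\zeta)$ times the clean law plus $\zeta$ times another law, and $\zeta\le\varepsilon$. Predict by the sign of the fitted regression of a random class. If $\E\cR\le1/7$, the error probability is at most $1/(7\cdot0.42)+\zeta<0.4$.

\subsection{Part (c)}

Let $N_0=\lceil\sqrt d\,\rceil\le\log p$ and $\gamma=\min(1/K,\varepsilon/N_0)$. Use $K-1$ independent LPN samples for each record, and put
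\[
\x=(\varphi(\bm w_1),\dots,\varphi(\bm w_{K-1})).
\]
For each $k\ge1$, with probability $\gamma$ output $z=k$ and the simulated response of $\bm w_k$. Otherwise output $z=0$ and $y\sim f$. Call this conditional law $Q$.

Let $a=\gamma/\{1-(K-1)\gamma\}\le1$. Define the clean law $P$ by $\bm\beta_0=\bm\eta_0=0$ and, for $k\ge1$,
\[
\x^\top\bm\beta_k=M\psi_1(t(\bm w_k)),\qquad\x^\top\bm\eta_k=\log a-d\,\psi_0(t(\bm w_k)).
\]
Call a class $k\ge1$ atypical at $\x$ if $\bm w_k$ is atypical, and let $N(\x)$ count such classes. Conditioned on $z$ not being an atypical class, $P(\cdot\mid\x)$ and $Q(\cdot\mid\x)$ are the same law $P^\circ$. The excluded event has probability at most $Ke^{-d}$ under $P$, and probability $N(\x)\gamma$ under $Q$.

If $N(\x)\le N_0$, then $N(\x)\gamma\le\varepsilon$, so $Q=(1-\varepsilon)P^\circ+\varepsilon H$ for some $H$. Use this $H$ as the contamination at such $\x$, and use $H=P$ elsewhere. This instance satisfies A1--A4. Its sample law differs from the simulated one by at most
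\[
n\{Ke^{-d}+\Pr(N(\x)>N_0)\}\le n\{Ke^{-d}+(K\zeta)^{N_0}\}\le n\{Ke^{-d}+e^{-d^{7/10}/4}\}=o(1).
\]

Choose $k$ uniformly from $\{1,\dots,K-1\}$, and predict $\chi_S(\bm w_k)$ at a new record by the sign of $\x^\top\hat{\bm\beta}_k$. Whenever $\bm w_k$ is typical, $\pi_k(\x)\ge\gamma$. The assumed risk is at most $K\gamma/12\le(K-1)\gamma/6$. Hence the error probability is at most $1/(6\cdot0.42)+o(1)<0.4$. \qed

\section{Proof of Proposition \ref{p:stat}}

Take a $1/(nR)$-net of the radius-$R$ ball for each coefficient vector. A product of at most $2K$ such nets has log-cardinality at most $CKp\Lambda$. The Laplace and multinomial logistic laws are Lipschitz in their linear predictors, in total variation. By A4, some member of the net is within distance $C/n$ of $P$ under the clean covariate law.

For any fitted law $\hat P$ we have $\cR\le2\,\dist(\hat P,P)$. Indeed, replacing the fitted class probabilities by the true ones moves $\hat P$ by at most $\dist(\hat P,P)$. Lemma \ref{l:MD} now settles setting (c).

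In setting (b), the observed law has a covariate-dependent contamination rate with mean $\varepsilon$. Its covariate marginal dominates $(1-\varepsilon)$ times the clean one. Under that marginal, the approximation error of the net is at most $\varepsilon+C/n$. Lemma \ref{l:MD} again gives the bound.

In setting (a), let $q_k$ be the observed probability of label $k$, and $n_k$ its count. These records follow the regression of class $k$, with a covariate-dependent contamination rate of mean at most $\varepsilon/q_k$. Apply Lemma \ref{l:MD} to them, using the net for $\bm\beta_k$, whose approximation error is at most $C/(nq_k)$. The contribution of class $k$ to $\cR$ is at most $q_k/(1-\varepsilon)$ times the resulting distance. Since $\E(n_k+1)^{-1/2}\le(nq_k)^{-1/2}$, its expectation is at most $C(\varepsilon+\sqrt{p\Lambda/n})$. \qed

\end{document}
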